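# Regret-matching implementation: Exact outcomes with transfers and without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With lotteries and transfers, Maskin monotonicity characterizes implementation in correlated equilibrium. That solution concept is attractive because regret matching leads to it. We ask what regret matching itself can implement. For finitely many states and two or more agents, we construct a finite mechanism for *every* social choice function (SCF). Suppose the mechanism is repeated at a fixed state, and the agents use unconditional regret matching, randomizing uniformly when no regret is positive. Then, almost surely, all but finitely many periods yield exactly the desired outcome and no additional transfers. In the same mechanism, the frequency of errors vanishes under any learning rules that follow past payoffs and respect weak dominance. For the conditional procedure of Hart and Mas-Colell, monotonicity is necessary if errors are to stop from every initial profile. It is not necessary for their frequency to vanish. This can be achieved whenever the SCF ignores one agent's type, and hence for every SCF once an uninformed outsider is added.

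## 1 Introduction

Maskin (1999) showed that monotonicity is necessary for Nash implementation, and Chen, Kunimoto, Sun and Xiong (2022) showed that, with lotteries and transfers, it is sufficient for implementation by a finite mechanism. Banerjee, Chen and Sun (2025), henceforth BCS, extend this characterization to correlated equilibrium. Their motivation is learning: under the regret matching of Hart and Mas-Colell (2000), empirical play approaches the set of correlated equilibria.

This argument shows that monotonicity is *sufficient* when agents learn. It does not show that it is necessary, since a learning rule need not reach every equilibrium. The distinction matters in the example of BCS. The trading rule that they simulate has the required whistle-blowers at the simulated state, but it is not monotonic (Section 3). No mechanism implements it in correlated equilibrium. Can regret matchers nevertheless be led to it in every state?

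Two procedures are relevant. The simulations of BCS use *unconditional* regret matching, while their convergence argument refers to the *conditional* procedure, which has inertia. We work in their environment, with finitely many states, lotteries and unrestricted transfers. A single mechanism is repeated at a fixed state, and it has no memory and no clock. Call a period an error if the outcome is wrong or an additional transfer is made. The table shows which SCFs can be implemented from every initial profile.

| Procedure | Errors vanish in frequency | Errors stop |
|---|---|---|
| Unconditional, with uniform play when no regret is positive | Every SCF | Every SCF (Theorem 1) |
| Conditional | At least every SCF that ignores one agent's type (Theorem 4) | Only monotonic SCFs (Theorem 3) |

The upper left entry also holds, with the same mechanism, for a broad class of rules that may differ across agents (Theorem 2).

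Virtual implementation tests the agents' reports with a small fixed probability, and therefore errs at a fixed rate forever. In our mechanism the agents decide when to test. An agent who is never tested is indifferent among reports of his own type, so his learning rule sends the true report at least as often as any given false one. He then frequently contradicts any false consensus about his type. Another agent can bet on these contradictions, and placing the bet triggers the test. The main work is to prove that the tests eventually cease.

## 2 Mechanism and Proof of Implementation

### 2.1 Environment

There are $I\ge2$ agents. Agent $i$ has a finite set of types $\Theta_i$, and the set of states is $\Theta\subseteq\prod_i\Theta_i$. An allocation in $X=\Delta(A)\times\mathbb R^I$ consists of a lottery over alternatives and a vector of transfers. Utilities are
$$u_i((\ell,t),\theta_i)=v_i(\ell,\theta_i)+t_i,$$
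where $v_i$ is a bounded expected utility. Averages of allocations are taken componentwise.

As in BCS, different types of an agent rank lotteries differently, and no type is indifferent among all alternatives. An SCF is a map $f:\Theta\to X$.

### 2.2 Implementation

A finite mechanism consists of finite message sets $M_i$, an outcome function $g:M\to X$, and transfer rules $\tau_i:M\to\mathbb R$. At state $\theta$, payoffs are $U_i(m)=u_i(g(m),\theta_i)+\tau_i(m)$.

The game is repeated with $\theta$ fixed. Given the history $\mathcal F_t$ of the first $t$ periods, the agents draw their messages $m_i^{t+1}$ independently from distributions $p_i^{t+1}$. Period $t$ is an *error* unless $g(m^t)=f(\theta)$ and $\tau_i(m^t)=0$ for all $i$.

**Definition 1.** Under given learning rules, a mechanism implements $f$ *in finite time* if, at every state and from every initial profile, there are almost surely finitely many errors. It implements $f$ *in frequency* if, in the same sense, there are $o(T)$ errors in the first $T$ periods.

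Each agent can evaluate the messages that he did not send. The *score* and the *regret* of a message are
$$S_i^t(m_i)=\sum_{s\le t}U_i(m_i,m^s_{-i}),\qquad R_i^t(m_i)=S_i^t(m_i)-\sum_{s\le t}U_i(m^s).$$
Under **unconditional regret matching**, $p_i^{t+1}$ is proportional to $(R_i^t)^+$. If no regret is positive, the agent *falls back* on the uniform distribution.

Say that $m_i$ *weakly dominates* $m_i'$ if $U_i(m_i,\cdot)\ge U_i(m_i',\cdot)$. Agent $i$ *learns regularly* if the following hold almost surely.

* **(L1)** For every $\varepsilon>0$, we have $\sum_{t\le T}p_i^{t+1}\{m_i:S_i^t(m_i)<\max S_i^t-\varepsilon t\}=o(T)$.
* **(L2)** If $m_i$ weakly dominates $m_i'$, then $\sum_{t\le T}\big(p_i^t(m_i')-p_i^t(m_i)\big)^+=o(T)$.

Fictitious play with uniform tie-breaking satisfies both conditions. So do exponential weights, $p_i^{t+1}\propto\exp(\beta_tS_i^t)$, whenever $\beta_t>0$ and $t\beta_t\to\infty$.

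### 2.3 Maskin Monotonicity

**Definition 2.** An SCF $f$ is *Maskin monotonic* if, whenever $f(\tilde\theta)\ne f(\theta)$, there are an agent $i$ and a *test allocation* $x\in X$ with
$$u_i(x,\tilde\theta_i)\le u_i(f(\tilde\theta),\tilde\theta_i)\quad\text{and}\quad u_i(x,\theta_i)>u_i(f(\tilde\theta),\theta_i).$$

### 2.4 The Mechanism

Our main result requires no condition on the SCF.

**Theorem 1.** *For every SCF $f$ there is a finite mechanism that implements $f$ in finite time under unconditional regret matching.*

**Theorem 2.** *The same mechanism implements $f$ in frequency whenever every agent learns regularly.*

Both theorems allow the learning rules to take over after an arbitrary finite history, provided that this history is included in the scores and regrets. In particular, the agents may begin with a long spell at an undesirable Nash equilibrium.

#### 2.4.1 Dictator Lotteries

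**Lemma 1** (Abreu and Matsushima, 1992; Lemma 1 of BCS). *There are maps $y_i:\Theta_i\to X$ such that $u_i(y_i(\theta_i),\theta_i)>u_i(y_i(a),\theta_i)$ whenever $a\ne\theta_i$.*

Choose $\kappa>0$ so that each of these differences is at least $I^2\kappa$. For a type profile $a$, let $Y(a)=\frac1I\sum_jy_j(a_j)$. Let $d>0$ bound every type's utility differences on the finite set consisting of the values of $f$ and $Y$. Put
$$\delta=\frac{\kappa}{6\sum_i(|\Theta_i|+1)},\qquad H=3(d+\delta).\tag{1}$$

#### 2.4.2 Message Space and Outcome Function

Agent $i$ sends
$$m_i=(b_i,c_i,z_i,e_i)\in\Big(\prod_j\Theta_j\Big)\times\Theta\times\{0,1\}\times\{0,1\}.$$
We call $b_i$ and $c_i$ his first and second reports, and write $a_i=b_{i,i}$. He *lies* if $a_i\ne\theta_i$, is *inconsistent* if $a_i\ne c_{i,i}$, and *audits* if $z_i=1$. The bit $e_i$ serves only to make blind randomization costly.

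Let $i^+=i+1$ modulo $I$. The outcome is
$$g(m)=\frac1I\sum_i\big[(1-z_i)f(c_{i^+})+z_iY(a)\big].$$

#### 2.4.3 Transfer Rule

With $k=i^+$, agent $i$ receives $\tau_i=\tau_i^1+\tau_i^2+\tau_i^3-Pe_i$, where
$$
\begin{aligned}
\tau_i^1&=z_i\Big(H\,\mathbf 1\{a_k\ne c_{k,k}\}-\delta+\tfrac1I\big[u_i(f(c_k),c_{k,i})-u_i(Y(c_{k,i},a_{-i}),c_{k,i})\big]\Big),\\
\tau_i^2&=\sum_{j\ne i}\big(\mathbf 1\{b_{i,j}=a_j\}-\mathbf 1\{c_{j,j}=a_j\}\big),\\
\tau_i^3&=H\big(\mathbf 1\{c_i=b_k\}-\mathbf 1\{c_k=b_k\}\big).
\end{aligned}
$$
Thus an audit is a bet that the next agent is inconsistent. The auditor is also compensated for the change of outcome, at the type that the next agent attributes to him.

The subtracted terms in $\tau_i^2$ and $\tau_i^3$ do not affect agent $i$'s incentives. They make the transfers vanish even when some agents continue to lie.

Let $\Gamma_0$ bound all payoff differences, at all states, when the terms $-Pe_i$ are omitted. Set $P=2I\Gamma_0+2$ and $\Gamma=\Gamma_0+P$. Then $\Gamma$ bounds all payoff differences in the mechanism.

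### 2.5 Proof of Implementation

Fix the true state $\theta$. Consider the messages of agent $i$ with $b_{i,j}=\theta_j$ for all $j\ne i$, with $c_i=\theta$, and with $e_i=0$. Among these:

* $q_i(a)$ is the message with $a_i=a$ and $z_i=0$. Such messages are called *quiet*.
* $\omega_i$ is the message with $a_i=\theta_i$ and $z_i=1$.

The *core* $M_i^*$ consists of the quiet messages and $\omega_i$. If everyone is quiet, then $g(m)=f(\theta)$ and every $\tau_i(m)$ is zero.

The proof has three steps.

1. The possibility of an audit keeps the frequency of each agent's lies at or below one third (Claim 2).
2. The other reports therefore become truthful, and audits become rare (Claim 3). This proves Theorem 2.
3. Under regret matching, audits suppress lies much faster than they create new regret. Regrets therefore stay bounded above, and the audits stop (Claims 4–6).

**Claim 1.** *Fix $m_{-i}$, let $k=i^+$, and change one component of $m_i$.*

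* *(a) Replacing $a_i\ne\theta_i$ by $\theta_i$ gains at least $\kappa\sum_jz_j$. If nobody audits, it gains zero.*
* *(b) For $j\ne i$, replacing $b_{i,j}$ by $\theta_j$ gains $\mathbf 1\{a_j=\theta_j\}-\mathbf 1\{a_j=b_{i,j}\}$.*
* *(c) Replacing $c_i$ by $\theta$ gains at least $H(\mathbf 1\{b_k=\theta\}-\mathbf 1\{b_k=c_i\})-d$.*
* *(d) Changing $z_i$ from $0$ to $1$ gains at least $H\mathbf 1\{a_k\ne c_{k,k}\}-\delta-d$. If $a_i=\theta_i$ and $c_k=\theta$, it gains exactly $H\mathbf 1\{a_k\ne\theta_k\}-\delta$.*
* *(e) Changing $e_i$ from $1$ to $0$ gains $P$.*

*Proof.* The transfer $\tau_i$ does not depend on $a_i$, and $y_i(a_i)$ has weight $I^{-2}\sum_jz_j$ in $g$. This gives (a). Parts (b), (c) and (e) follow directly from the definitions.

In (d), the change of outcome and the compensation are each worth at least $-d/I$. They cancel when $a_i=\theta_i$ and $c_k=\theta$. ∎

**Limit paths.** Suppose that all agents learn regularly. For $s\in[0,1]$, let
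$$x^T(m,s)=\frac1T\,\#\{t\le sT:m^t=m\}.$$
Every sequence $T\to\infty$ has a subsequence along which these functions converge uniformly. The limits $x(m,\cdot)$ are nondecreasing and Lipschitz, and they sum to $s$. We call $x$ a *limit path*.

The *mass* of an event at $s$ is the sum of $x(m,s)$ over the profiles in that event. A message $m_i$ is a *leader* at $s$ if it maximizes the limit score $\sum_{m'}x(m',s)U_i(m_i,m'_{-i})$.

By the strong law for bounded martingale differences, realized counts differ from the corresponding sums of probabilities by $o(T)$. Hence, almost surely, every limit path has the following properties.

* **(P1)** If $m_i$ is not a leader at $s>0$, its mass is constant near $s$.
* **(P2)** If $m_i$ weakly dominates $m_i'$, its mass is at least that of $m_i'$ at every $s$.

For (P1), note that for some $\varepsilon>0$ the message trails by more than $\varepsilon T$ whenever $t/T$ is near $s$ and $T$ is far along the subsequence. Thus (L1) applies. Property (P2) follows from (L2).

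Fix such a path. Let $N_i(s)$ be the mass of audits by $i$, and let $s_i=\max\{s:N_i(s)=0\}$. Let $\Lambda_k(s)$ be the mass of lies by $k$.

**Claim 2.** *For $k=i^+$, the function $\Lambda_k$ is constant on $[s_i,1]$, and $\Lambda_k(s)\le s/3$ for all $s$.*

*Proof.* If $s>s_i$, then Claim 1(a) shows that each lying message of $k$ trails its truthful version by at least $\kappa N_i(s)>0$. The first assertion follows from (P1).

Let $C_k(s)$ be the mass of inconsistent messages of $k$. Replacing $a_k$ by $\theta_k$ maps the consistent lying messages injectively to inconsistent truthful messages that weakly dominate them. Apply (P2), and add the mass of inconsistent lying messages to both sides. This gives $\Lambda_k\le C_k$.

Now let $0<s\le s_i$. The messages with $z_i=0$ have total mass $s'$ at every $s'\le s$, so their mass is not constant near $s$. By (P1), one of them is a leader at $s$. Claim 1(d) then gives $HC_k(s)\le(\delta+d)s$. By (1), $\Lambda_k(s)\le s/3$. The first assertion extends this bound to $s>s_i$. ∎

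**Claim 3.** *No message outside the core is a leader at any $s>0$. Moreover, $N_i(1)=0$ for every $i$.*

*Proof.* By Claims 1(b) and 2, correcting a false $b_{i,j}$ with $j\ne i$ raises the limit score by at least $s/3$. Such messages are never leaders, and so have zero mass.

It follows that the event $b_k=\theta$ has mass at least $2s/3$ for each $k$. By Claim 1(c), correcting a false $c_i$ raises the score by at least $Hs/3-ds>0$. Correcting $e_i=1$ raises it by $Ps$. Correcting a lie in a message with $z_i=1$ raises it by at least $\kappa s$. These cases exhaust the messages outside the core.

All mass therefore lies on core profiles. By Claim 1(d), with $k=i^+$, the score of $\omega_i$ minus that of $q_i(\theta_i)$ is
$$G(s)=H\Lambda_k(s)-\delta s.$$
We have $G(s_i)\le0$. This is clear if $s_i=0$. Otherwise, as in Claim 2, some message with $z_i=0$ is a leader at $s_i$. It must be quiet, so $q_i(\theta_i)$ is a leader too.

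Since $\Lambda_k$ is constant after $s_i$, we obtain $G(s)<0$ for $s>s_i$. By (P1), $N_i$ remains zero. ∎

Every limit path is thus concentrated on quiet profiles. **This proves Theorem 2.**

From now on, all agents use unconditional regret matching. Write $\Delta_i^{t+1}=R_i^{t+1}-R_i^t$. The next lemma is proved in the Appendix.

**Lemma 2.** *In this mechanism, a regret matcher learns regularly, and $(\max R_i^t)^+=o(t)$ almost surely. After the initial history,*
$$\mathbb E\Big[\sum_{m_i}R_i^t(m_i)^+\Delta_i^{t+1}(m_i)\,\Big|\,\mathcal F_t\Big]=0.\tag{2}$$

By Claim 3 at $s=1$, applied to every limit path, each message outside the core satisfies
$$\liminf_t\frac{\max S_i^t-S_i^t(m_i)}{t}>0.$$
By Lemma 2, its regret is eventually negative. Let $E_T$ be the event that no message outside the core has positive regret at any time $t\ge T$. These events increase to an event of probability one.

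Fix $T$ after the initial history, and condition on $\mathcal F_T$. Let $n$ be a large integer exceeding all regrets at time $T$. Let $\sigma$ be the first time $t\ge T$ at which some regret is at least $n$, or some message outside the core has positive regret. We use the following terms.

* Period $t+1$ is *live* if $T\le t<\sigma$.
* A live period is *blind* if some agent falls back. In all other live periods, everyone sends a core message.
* A live period is *calm* if it is not blind and nobody audits.
* Agent $i$ is *spent* in period $t+1$ if he has audited at least $n/\kappa$ times in the first $t$ periods.

If $i$ is spent in a live period $t+1$, then Claim 1(a) gives, for $k=i^+$ and $a\ne\theta_k$,
$$R_k^t(q_k(a))\le R_k^t(q_k(\theta_k))-n<0.$$
Consequently:

$(\ast)$ *If $i$ is spent in a live period that is not blind, then $i^+$ does not lie in that period.*

Also, agent $i$ audits at most $n/\kappa+1$ times while unspent. Below, the constants in $O(n)$ may depend on the mechanism and on the fixed history, but not on $n$ or on the horizon.

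**Claim 4.** *The number $Z$ of live periods that are not calm satisfies $\mathbb EZ=O(n)$.*

*Proof.* Let $\rho_i^t=R_i^t(q_i(\theta_i))$. In any period, $\rho_i$ increases by at least $Pe_i-\Gamma_0$. In a blind period, some agent chooses $e_i=1$ with probability $1/2$. The conditional expected increase of $\sum_i\rho_i$ is then at least $P/2-I\Gamma_0=1$.

In any other live period, Claims 1(a) and 1(d), together with $(\ast)$, show that $\rho_i$ increases by at least
$$\delta z_i-Hz_i\mathbf 1\{i\text{ is unspent}\}.$$
The negative terms total at most $H(n/\kappa+1)$ for each agent. Moreover, $\rho_i^{t\wedge\sigma}\le n+\Gamma$. Summing up to $t\wedge\sigma$ and letting $t\to\infty$ gives
$$\min(1,\delta)\,\mathbb EZ\le I(n+\Gamma)-\sum_i\rho_i^T+IH(n/\kappa+1).\qquad∎$$

The usual quadratic potential for regret matching can grow during calm periods, because the regret for auditing fluctuates with the lies of the next agent. We control this by shifting that coordinate. Put $\alpha_i^t=R_i^t(\omega_i)$ and $B=\Gamma+\Gamma^2/\delta$, and define
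$$\Psi_i^t=\sum_{a\in\Theta_i}\big(R_i^t(q_i(a))^+\big)^2+\big((\alpha_i^t-B)^+\big)^2.$$

**Claim 5.** *For all $t\ge T$, we have $\sum_i\mathbb E\Psi_i^{t\wedge\sigma}\le n^2/2+O(n)$.*

*Proof.* Fix $i$ and a live period. We omit indices, and evaluate regrets at the start of the period. Let $\bar\alpha=\min(\alpha^+,B)$, so that $(\alpha-B)^+=\alpha^+-\bar\alpha$. For $|v|\le\Gamma$,
$$((r+v)^+)^2\le(r^+)^2+2r^+v+v^2\mathbf 1\{r>-\Gamma\}.$$
The choice of $B$ gives $\Gamma^2\mathbf 1\{\alpha>B-\Gamma\}\le\delta\bar\alpha$. Since $R^+$ is supported on the core, the increase of $\Psi$ is at most
$$2\sum_{m_i}R(m_i)^+\Delta(m_i)+\Big[\sum_a\Delta(q(a))^2-2\bar\alpha\,\Delta(\omega)+\delta\bar\alpha\Big].$$
The first term has conditional mean zero by (2). The bracket is always bounded by a constant independent of $n$. In a calm period, Claim 1 gives $\Delta(q(a))=0$ and $\Delta(\omega)\ge-\delta$, so the bracket is at most $3\delta\bar\alpha$. By Claim 4,
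$$\mathbb E\Psi^{t\wedge\sigma}\le3\delta\,\mathbb E\sum_{\text{calm}}\bar\alpha+O(n).\tag{3}$$

First consider the periods in which $i$ is unspent. In a live period, his positive regrets sum to at most $(|\Theta_i|+1)n$. He therefore audits with probability at least $\alpha^+/((|\Theta_i|+1)n)$. Hence
$$\mathbb E\sum_{\text{live, unspent}}\bar\alpha\le(|\Theta_i|+1)\,n\,(n/\kappa+1).\tag{4}$$

Next consider the periods in which $i$ is spent. By $(\ast)$, each such calm period lowers $\alpha$ by $\delta$. Thus $(\alpha+\delta)^+$ does not rise, and it falls by $\delta$ if $\alpha>0$. This quantity is below $n+\delta$ at the start of the first live period in which $i$ is spent. It rises by at most $\Gamma$ in each live period that is not calm. So there are at most $(n+\delta+\Gamma Z)/\delta$ calm periods in which $i$ is spent and $\alpha>0$. It follows that
$$\mathbb E\sum_{\text{calm, spent}}\bar\alpha=O(n).\tag{5}$$

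Combining (3)–(5) gives $\mathbb E\Psi_i^{t\wedge\sigma}\le3\delta(|\Theta_i|+1)n^2/\kappa+O(n)$. Sum over $i$ and use (1). ∎

**Claim 6.** *Almost surely, everyone is quiet in all but finitely many periods.*

*Proof.* Let $\mathcal U$ be the event that the regrets are unbounded above. On $E_T\cap\mathcal U$, the time $\sigma$ is finite and some core regret is at least $n$ at that time. For $n>B$, this implies $\sum_i\Psi_i^\sigma\ge(n-B)^2$. Apply Claim 5 and Fatou's lemma, and let $n\to\infty$. We obtain
$$\Pr(E_T\cap\mathcal U\mid\mathcal F_T)\le\tfrac12.$$

For fixed $T_0$, we therefore have $\Pr(E_{T_0}\cap\mathcal U\mid\mathcal F_T)\le1/2$ for all large $T$. By Lévy's zero–one law, these probabilities converge almost surely to the indicator of $E_{T_0}\cap\mathcal U$. That event is therefore null. Since $T_0$ is arbitrary, $\Pr(\mathcal U)=0$.

Thus, almost surely, $\sigma=\infty$ for some pair of integers $(T,n)$. By Claim 4, $Z$ is almost surely finite for every such pair. All but finitely many periods are therefore calm. ∎

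**This proves Theorem 1.**

**Remark 1.** Uniformity of the fallback was used only to give $e_i=1$ probability $1/2$. Any full-support fallback known to the designer will do, after $P$ is increased.

**Remark 2.** We obtain no bound on the date of the last error. Before that date, transfers can be large and need not balance.

### 2.6 Conditional Regret Matching

Define the conditional regrets
$$Q_i^t(m_i,m_i')=\sum_{s\le t:\,m_i^s=m_i}\big[U_i(m_i',m_{-i}^s)-U_i(m^s)\big].$$
Under **conditional regret matching**, play in the first period is arbitrary. After period $t$, agent $i$ switches to $m_i'\ne m_i^t$ with probability $Q_i^t(m_i^t,m_i')^+/(\mu t)$, and otherwise repeats his message. The constant $\mu$ exceeds $2(|M_i|-1)\max|U_i|$ for every $i$. The probability of repeating is therefore bounded away from zero.

The main theorem of Hart and Mas-Colell (2000) states that, if all agents follow this procedure, empirical play converges almost surely to the set of correlated equilibria. Equivalently, almost surely,
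$$Q_i^t(m_i,m_i')^+=o(t)\quad\text{for all }i,\ m_i,\ m_i'.\tag{6}$$

For this procedure, the two notions in Definition 1 separate.

**Theorem 3.** *If a finite mechanism implements $f$ in finite time under conditional regret matching, then $f$ is Maskin monotonic.*

**Theorem 4.** *Suppose that $f(\theta)$ depends only on $\theta_{-1}$. Then some finite mechanism implements $f$ in frequency under conditional regret matching, for every admissible $\mu$.*

The hypothesis of Theorem 4 holds if agent 1's type is known, or is determined by the other types. It also holds for any SCF after the designer adds an agent with a single type. This outsider needs no information about the state. He never has a test allocation, so his presence does not help with implementation in correlated equilibrium.

We leave open whether the hypothesis of Theorem 4 can be removed, and whether the converse of Theorem 3 holds.

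### 2.7 Proof of Theorems 3 and 4

We use two standard facts.

* The conditional Borel–Cantelli lemma: almost surely, events $A_t\in\mathcal F_{t+1}$ occur infinitely often if and only if $\sum_t\Pr(A_t\mid\mathcal F_t)=\infty$.
* For any events $A_t$ determined by the path of play, infinitely many occur almost surely on $\{\limsup_t\Pr(A_t\mid\mathcal F_t)>0\}$. This follows from Lévy's zero–one law.

#### 2.7.1 Proof of Theorem 3

Fix a state $\tilde\theta$, and suppose that there are almost surely finitely many errors.

**Claim 7.** *At $\tilde\theta$ there is a pure Nash equilibrium with outcome $f(\tilde\theta)$ and zero transfers $\tau_i$.*

*Proof.* Call $(i,m_i')$ an *improvement* at $m$ if $U_i(m_i',m_{-i})>U_i(m)$. Let $\gamma>0$ be a lower bound on the gain from any improvement, and let $\Gamma$ now bound the payoff differences in the given mechanism.

Let $h_t$ be the largest value of $Q_i^t(m_i^t,m_i')^+$ over the improvements at $m^t$, with $h_t=0$ if there are none. Put $W_t=\max_{s\le t}h_s$ and $W_0=0$.

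A conditional regret can increase only in a period in which it corresponds to an improvement. Hence all conditional regrets at time $t$ are at most $W_t$. In particular, $W_t-W_{t-1}\le\Gamma$, and $W_t=h_t$ whenever $W$ increases. Therefore, for some constant $C$,
$$W_t^2-W_{t-1}^2\le2\Gamma h_t,\qquad\Pr(m^{t+1}\ne m^t\mid\mathcal F_t)\le CW_t/t.\tag{7}$$

An improvement from an error-free profile changes a payoff, and so leads to an error. Thus, after an error-free period $t$, an error has conditional probability at least a positive constant times $h_t/t$. By the first fact, $\sum_th_t/t<\infty$ almost surely. Kronecker's lemma and (7) then give $W_t=o(\sqrt t)$.

Let $A_t$ be the event that $h_t>0$ and that play is constant from $t$ to $t+\lceil\sqrt t\rceil$. On $A_t$ we have $h_{t+j}\ge\gamma j$ throughout this interval, which therefore contributes at least $\gamma/4$ to $\sum_sh_s/s$. So only finitely many $A_t$ occur.

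On the other hand, if $h_t>0$ and $W_t\le\sqrt t$, then (7) gives, for large $t$,
$$\Pr(A_t\mid\mathcal F_t)\ge\big(1-C(1+2\Gamma)/\sqrt t\big)^{\lceil\sqrt t\rceil}.$$
This is bounded away from zero. By the second fact, $h_t=0$ eventually, and so $W_t$ is almost surely bounded.

Choose $n$ with $\Pr(\sup_tW_t\le n)>0$, and an integer $K>1+\Gamma/\gamma$. Consider the event that either play is constant from $t$ to $Kt$, or $W_{Kt}>n$. For large $t$, its conditional probability is at least $(1-Cn/t)^{Kt}$, which is bounded away from zero. It therefore occurs infinitely often.

Hence, on some path, there is a $t$ such that one error-free profile is played from $t$ to $Kt$ and $h_{Kt}=0$. An improvement at this profile would give $h_{Kt}\ge\gamma(K-1)t-\Gamma t>0$. So the profile is a Nash equilibrium. ∎

Now let $\theta$ be a state such that no agent has a test allocation for $(\tilde\theta,\theta)$. The profile of Claim 7 is then also a Nash equilibrium at $\theta$. If play starts there, no conditional regret ever becomes positive, and the profile is repeated forever. Implementation requires $f(\theta)=f(\tilde\theta)$. This proves Theorem 3. ∎

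#### 2.7.2 Proof of Theorem 4

The preceding argument suggests using a game in which play cannot come to rest.

Write $f(\theta)=\varphi(\theta_{-1})$, and extend $\varphi$ arbitrarily to $\prod_{k\ge2}\Theta_k$. Each agent $k\ge2$ reports a type $a_k$ and a bit $r_k$. Agent 1 reports $c\in\prod_{k\ge2}\Theta_k$, and either abstains or bets on the value of one agent's bit.

The outcome is $\varphi(c)$ if agent 1 abstains, and $\frac1{I-1}\sum_{k\ge2}y_k(a_k)$ if he bets. Let $d'>0$ bound the utility differences of all his types over these outcomes. The transfers are as follows.

* Agent 1 pays $2d'$ if $c\ne a_{-1}$.
* If he bets correctly on $r_k$, he receives $2d'$, and agent $k$ pays $\kappa$.
* If he bets incorrectly, he pays $7d'$.

By (6), applying any fixed map $M_i\to M_i$ to agent $i$'s first $t$ messages gains him at most $o(t)$.

**Claim 8.** *Almost surely, there are $o(t)$ bets, and each agent $k\ge2$ changes his message infinitely often.*

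*Proof.* Let $w_t$ and $l_t$ count the won and lost bets. Withdrawing every bet gains agent 1 at least $6d'l_t-3d'w_t$. The gains of the other agents from always reversing their bits sum to $\kappa(w_t-l_t)$. Hence
$$2l_t-w_t\le o(t)\quad\text{and}\quad w_t-l_t\le o(t),$$
so both counts are $o(t)$.

If $r_k$ were eventually constant, replacing each abstention by a bet on that value would gain agent 1 at least $d't-o(t)$. This contradicts (6). ∎

**Claim 9.** *Almost surely, each agent $k\ge2$ eventually reports $a_k=\theta_k$ forever.*

*Proof.* Every truthful message of $k$ weakly dominates every lying message, whatever the two bits are. If agent 1 abstains, they pay the same. If he bets, truth gains at least $\kappa$ in the outcome, while the bit costs at most $\kappa$.

It follows that the conditional regret from a truthful message to a lying one is never positive. Once truthful, agent $k$ remains truthful.

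From a lying message, the regret toward any truthful message is at least the regret toward any other lying message. The probability of switching to a truthful message is therefore at least $1/|M_k|$ times the probability of switching. By Claim 8 and the conditional Borel–Cantelli lemma, the switching probabilities have infinite sum. A second application of that lemma shows that he cannot lie forever. ∎

Once $a_{-1}=\theta_{-1}$, replacing $c$ by $\theta_{-1}$ gains agent 1 at least $d'$ in each period with $c\ne\theta_{-1}$. There are therefore $o(t)$ such periods. Outside these periods and those with bets, the outcome is $f(\theta)$ and no transfers are made. This proves Theorem 4. ∎

### 2.8 Related Literature

Abreu and Matsushima (1992) dispense with monotonicity by accepting a small permanent error, and their mechanism is solved by iterated strict dominance. Nisan and Zerah (2026) show that a wide class of learners carries out iterated elimination of strategies strictly dominated by pure strategies. This route cannot give exact implementation of a nonmonotonic SCF, because undesirable Nash equilibria survive the elimination.

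Abreu and Matsushima (1994) and Sjöström (1994) obtain exact implementation through weak dominance. From this work we take the idea of a type report that matters only when the messages of others activate it. The dynamic results for such mechanisms have been mixed. Cabrales (1999) finds convergence without stability under naive adaptive dynamics. Cabrales and Serrano (2011) show that a variant of monotonicity is necessary for implementation under better-response dynamics.

The closest positive result that we know is that of Cabrales and Ponti (2000). In their analysis of Sjöström's mechanism, interior solutions of the best-reply dynamics converge to the desired equilibrium, although monotonic selection dynamics have undesirable limit points. The observation that some dynamics can bypass monotonicity is therefore not new. Theorems 1 and 2 cover every SCF in our environment, allow two agents and arbitrary initial histories, and apply to no-regret learning from realized play. Under unconditional regret matching, the errors actually stop.

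Our first mechanism also borrows from BCS the double report of the state and the idea of betting that an agent will contradict himself. Condition (L1) is an asymptotic form of the mean-based property of Braverman, Mao, Schneider and Weinberg (2018). Condition (L2) is a dynamic counterpart of the weak payoff monotonicity studied by Velez and Brown (2019). Our limit paths reflect the link between no-regret dynamics and fictitious play developed by Viossat and Zapechelnyuk (2013). Identity (2) and the unshifted quadratic potential come from Blackwell (1956) and Hart and Mas-Colell (2000).

## 3 Example: Bilateral Trade

### 3.1 Environment

In the example of BCS, a buyer has value $12$ or $20$, and a seller has cost $2$ or $8$. An allocation $(q,t_B,t_S)$ specifies a quantity $q\in[0,1]$ and the two transfers. The SCF always prescribes $q=1$. The price is $6$ when both value and cost are low, and $10$ otherwise.

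### 3.2 Test Allocations

BCS exhibit test allocations for the true state $(12,8)$. Consider instead $\tilde\theta=(12,2)$ and $\theta=(20,2)$, at which the prices differ.

The seller has the same type in both states, so he has no test allocation. A test allocation for the buyer would satisfy
$$12q+t_B\le6\quad\text{and}\quad20q+t_B>14,$$
which forces $q>1$. The SCF is therefore not Maskin monotonic, and it cannot be implemented in Nash or correlated equilibrium.

### 3.3 Implementation by Learning

Take the dictator allocations of BCS:
$$y_B(20)=(1,-15,15),\qquad y_S(2)=(1,-4,4),\qquad y_B(12)=y_S(8)=(0,0,0).$$
We may then choose $\kappa=1/2$, $d=14$ and $\delta=1/72$. Theorem 1 gives a mechanism with $64$ messages per agent. In each of the four states, unconditional regret matchers almost surely trade at exactly the prescribed price from some date onward.

If the seller's cost is known to be $2$, the SCF still violates monotonicity, and Theorem 4 applies with the seller as agent 1. Conditional regret matchers can then be made to trade at the right price with frequency one. By Theorem 3, no finite mechanism can guarantee that their errors stop.

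## 4 Appendix

*Proof of Lemma 2.* We omit the index $i$ where possible and work after the initial history.

Identity (2) is trivial if no regret is positive. Otherwise $(R^t)^+$ is proportional to $p=p^{t+1}$, and for every $m_{-i}$,
$$\sum_{m_i,m_i'}p(m_i)p(m_i')\big[U(m_i,m_{-i})-U(m_i',m_{-i})\big]=0.$$
Conditional independence of the agents' draws gives (2).

Since $\|(R+\Delta)^+\|_2\le\|R^++\Delta\|_2$, identity (2) implies
$$\mathbb E\|(R^t)^+\|_2^2=O(t).\tag{8}$$

Next, let $F_t$ count the agent's fallback periods up to $t$. Define
$$V(R)=\max\{w\cdot R:\ w\ge0,\ \|w\|_2=1\}.$$
This equals $\|R^+\|_2$ if $R^+\ne0$, and equals $\max R$ otherwise.

If the agent does not fall back, take $w=(R^t)^+/\|(R^t)^+\|_2$. By (2), the conditional expected increase of $V$ is nonnegative.

If he falls back, take $w$ to be the unit vector of a message with maximal regret. That message can be chosen with $e_i=0$. Its regret, and hence $V$, increases in conditional expectation by at least $P/2-\Gamma_0\ge1$.

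It follows from (8) that
$$\mathbb EF_t\le\mathbb EV(R^t)+O(1)=O(\sqrt t).$$
Markov's inequality and the Borel–Cantelli lemma show that $F_t/t$ and $\|(R^t)^+\|_2/t$ tend to zero almost surely along $t=j^4$. Both numerators have bounded increments, so the convergence holds along all $t$.

Outside the $o(T)$ fallback periods, only messages with positive regret are sent. Their scores trail the maximum by less than $\max R^t=o(t)$, which gives (L1). In the same periods, a weakly dominating message has at least as much regret as the message it dominates, and hence at least as much probability. This gives (L2). ∎
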